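# A Hybrid Steepest-Descent Scheme with Unbounded Inner Loops for Hierarchical Variational Inequalities: Strong Convergence and the Orders That Permit It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liao, Pang, and Wen proved strong convergence of a hybrid steepest-descent scheme that visits equilibrium, inclusion, minimization, and fixed point constraints once per iteration, in a fixed order. For the Euclidean kernel, we prove strong convergence when each iteration runs a bounded number of inner loops of arbitrary lengths. The descent step sizes must tend to zero, be nonsummable, and satisfy a ratio condition that holds for every nonincreasing sequence. The parameters of the constraint steps vary freely in compact ranges, and no error bound is needed. The limit solves the triple hierarchical problem under the original a posteriori hypothesis, or under an a priori multiplier condition with matching step sizes. We also determine which families of orders of the equilibrium and inclusion steps tolerate arbitrary repetition of each step. They are exactly those with boundedly many disjoint stretches involving three different constraints. The construction yields four closed convex sets with a common point for which an unrestricted product of the projections does not converge weakly.

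## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the projection onto $C$. For a mapping $B$ and a convex set $Z$, we write $\mathrm{VI}(Z,B)$ for the set of $x\in Z$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in Z$. We call $B$ $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ on its domain.

The solution set $\mathrm{GMEP}(\Theta,\varphi,A)$ of a generalized mixed equilibrium problem consists of the points $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
The solution set of the variational inclusion $0\in Bx+Rx$ is $I(B,R)$, and $J_{R,\lambda}=(I+\lambda R)^{-1}$. The set of minimizers of a convex function $f$ on $C$ is $\Gamma$.

Triple hierarchical variational inequalities (THVIs) go back to Iiduka [2]. Ceng et al. [1] studied the following one, with $A_1$ inverse strongly monotone.

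**Problem 1.** Suppose that

(i) $S_1,\dots,S_N:H\to H$ are nonexpansive, and $f:C\to\mathbf R$ is convex with a $1/L$-ism gradient (the form in which [1] uses the Lipschitz continuity of $\nabla f$);

(ii) $A:H\to H$ is $\zeta$-ism, $\varphi:C\to\mathbf R$ is convex, $\Theta(x,y)+\Theta(y,x)\le0$ on $C\times C$, and for all $x\in H$, $r>0$ there is $u=T_r^{(\Theta,\varphi)}x\in C$ with
$$\Theta(u,y)+\varphi(y)-\varphi(u)+r^{-1}\langle u-x,y-u\rangle\ge0,\quad\forall y\in C$$
(as is the case under the hypotheses of [1, Proposition 6]);

(iii) for $1\le k\le M$, $R_k$ is maximal monotone with domain in $C$, and $B_k:C\to H$ is $\eta_k$-ism;

(iv) $A_1,A_2:H\to H$ are Lipschitz continuous, $A_1$ is monotone, and $A_2$ is $\tau$-strongly monotone;

(v) $\Omega:=\bigcap_{k=0}^{M+1}F_k\ne\emptyset$, where
$$F_0=\mathrm{GMEP}(\Theta,\varphi,A),\qquad F_k=I(B_k,R_k)\ \ (1\le k\le M),\qquad F_{M+1}=\Gamma\cap\bigcap_i\mathrm{Fix}(S_i).$$

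The task is to find the unique $u^*\in\mathrm{VI}(\Omega,A_2)$ or, when $\mathrm{VI}(\Omega,A_1)\neq\emptyset$, the unique
$$x^*\in\mathrm{VI}(\mathrm{VI}(\Omega,A_1),A_2).\tag{2}$$

For parameters $\lambda$ and $\mu_1,\dots,\mu_N$, put
$$T=\frac{4P_C(I-\lambda\nabla f)-(2-\lambda L)I}{2+\lambda L},\qquad U_0=I,\quad U_i=\mu_iS_iU_{i-1}+(1-\mu_i)I,\quad W=U_N.$$
The *operators of types* $0,\dots,M+1$ are
$$Q_0=T_r^{(\Theta,\varphi)}(I-rA),\quad Q_k=J_{R_k,\lambda_k}(I-\lambda_kB_k)P_C,\quad Q_{M+1}=\beta TP_C+(1-\beta)W.\tag{3}$$
The parameters $r$, $\lambda_k$, $\lambda$ always lie in fixed compact subintervals of $(0,2\zeta)$, $(0,2\eta_k)$, $(0,2/L]$, respectively. The weights $\beta,\mu_i$ lie in a fixed compact subinterval of $(0,1)$. All of them may change at every application.

**Algorithm 2.** Fix $x_1\in H$, $\mu>0$, $\alpha_n\in(0,1]$, and $\rho_n\ge0$. At iteration $n$, choose a finite string $s_n=(i_1,\dots,i_l)$ of letters from $\{0,\dots,M+1\}$ and compute
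$$\begin{aligned}v_n&=Q_{i_l}\cdots Q_{i_1}x_n,\\ y_n&=\beta_nT_nP_Cv_n+(1-\beta_n)W_n(v_n-\rho_nA_1v_n),\\ x_{n+1}&=y_n-\mu\alpha_nA_2y_n,\end{aligned}\tag{4}$$
where $\beta_n,T_n,W_n$ are choices of $\beta,T,W$.

The scheme of [1], with kernel $K=\frac12\|\cdot\|^2$, is the case $s_n=(0,1,\dots,M)$. Theorems 24 and 25 of [1] give $x_n\to u^*$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\rho_n/\alpha_n\to0$, the gradient steps tend to $2/L$, and all parameter sequences have sufficiently small increments. They give $x_n\to x^*$ if also $\|x_n-y_n\|=o(\rho_n)$.

Other ways of visiting the constraints are known for hybrid steepest descent. Yamada [3] treated cyclic orders, and Cegielski and Zalas [4] treated orders with bounded gaps. Aoyama and Kimura [5] and Aoyama and Kohsaka [6] allow sequences of operators that are uniformly strongly (quasi-)nonexpansive and satisfy a joint demiclosedness condition. This framework accommodates strings of bounded length, but not inner loops of unbounded length (Remark 11). For triple hierarchical problems, Shafiei et al. [7] prove convergence under an error bound in a different step size regime.

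Unbounded strings are related to an old question. Amemiya and Ando [8] proved that products of projections onto finitely many closed subspaces converge weakly, whatever the order. For closed convex sets with a common point, the question was studied by Bruck [9] and answered affirmatively for three sets by Dye and Reich [10]. Borodin and Kopecká [11] record the general case as open, and we know of no earlier solution. The examples in [12, 13] disprove norm convergence only.

We first extend the strong convergence theorem of [1] to a class of strings whose lengths are unrestricted and unrelated to $\alpha_n$ (Theorems 6 and 7). The conditions on increments are replaced by a single ratio condition on $\alpha_n$. We then characterize the families of orders of the letters $0,\dots,M$ in which every letter may be repeated at will (Theorem 8). As a consequence, the question on projections has a negative answer for four sets (Corollary 9).

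## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. We use three standard facts [14].

- A monotone operator $R$ is maximal if $I+\lambda R$ is onto for some $\lambda>0$.
- A maximal monotone operator has a closed convex zero set and a sequentially weak-strong closed graph.
- If $S$ is nonexpansive, $z_j\rightharpoonup z$, and $z_j-Sz_j\to0$, then $Sz=z$.

A substring always consists of consecutive entries, and exponents denote repetition.

**Definition 3.** A string is *$\Lambda$-admissible* if it can be cut into at most $\Lambda$ substrings, called pieces, such that every letter of a piece occurs among the first $\Lambda$ entries of that piece.

A *stretching* of a string $s$ replaces each entry $i$ by $i^k$, where $k\ge1$ may depend on the entry. We let $\chi(s)$ be the largest number of disjoint substrings of $s$ that each contain at least three different letters.

For example, the strings $0^{k_0}1^{k_1}\cdots M^{k_M}$ and $0^k(1,\dots,M)^l(M+1)^m$ are $(M+2)$-admissible for all exponents. So is $(0,1,\dots,M+1)$ followed by any string.

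**Lemma 4.** *Let $0\le k\le M+1$ and $p\in F_k$. Then $F_k$ is closed and convex, and the following hold.*

(a) *$\|Qz-p\|\le\|z-p\|$ for every $Q$ of type $k$ and every $z\in H$.*

(b) *If $Q^{(j)}$ are of type $k$, $z_j\rightharpoonup z$, and $\|z_j-p\|^2-\|Q^{(j)}z_j-p\|^2\to0$, then $z_j-Q^{(j)}z_j\to0$ and $z\in F_k$.*

*Proof.* Let $R$ be maximal monotone with domain in $C$, and let $B$ be $\eta$-ism. For small $\lambda$ and any $x$, the map $u\mapsto J_{R,\lambda}(x-\lambda Bu)$ is a contraction of $C$. Hence $R+B$ is maximal monotone. If $p\in I(B,R)$, $\lambda>0$, and $y=J_{R,\lambda}(z'-\lambda Bz')$, then
$$\langle z'-y,y-p\rangle\ge\lambda\langle Bz'-Bp,y-p\rangle\ge-\frac{\lambda}{4\eta}\|z'-y\|^2,\tag{5}$$
$$\lambda^{-1}(z'-y)-Bz'+By\in(R+B)y.\tag{6}$$
With $z'=P_Cz$, inequality (5) gives
$$\|y-p\|^2\le\|z-p\|^2-\|z-z'\|^2-\Big(1-\frac{\lambda}{2\eta}\Big)\|z'-y\|^2.$$
Together with (6) and closedness of the graph, this proves the lemma for $1\le k\le M$.

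For $k=0$, use the same argument with $z'=z$, $B=A$, and
$$Ru=\{\xi:\Theta(u,y)+\varphi(y)-\varphi(u)\ge\langle\xi,y-u\rangle\ \ \forall y\in C\},\quad u\in C.$$
This operator is monotone and has the everywhere defined resolvent $T_r^{(\Theta,\varphi)}$, so it is maximal.

For $k=M+1$, let $R$ be the normal cone of $C$, $B=\nabla f$, and $z'=P_Cz$. Then $Tz'=z'-\theta(z'-y)$, where $1\le\theta=4/(2+\lambda L)\le2-\lambda L/2$. By (5), $\|Tz'-p\|\le\|z'-p\|$. Also,
$$\|U_iz-p\|^2\le\mu_i\|U_{i-1}z-p\|^2+(1-\mu_i)\|z-p\|^2-\mu_i(1-\mu_i)\|S_iU_{i-1}z-z\|^2.$$
Thus, for some $c>0$ depending only on $N$ and the parameter ranges,
$$\|Q_{M+1}z-p\|^2\le\|z-p\|^2-c\Big(\|z-z'\|^2+\|Tz'-Wz\|^2+\sum_i\|S_iU_{i-1}z-z\|^2\Big).$$
This proves (a). In (b), the bracket tends to zero along the sequence. Hence so do $U_iz-z$, $S_iz-z$, $Tz'-z'$, and $Q_{M+1}z-z$. Demiclosedness and (6) put the weak limit in $F_{M+1}$. □

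The next lemma is needed only for the necessity part of Theorem 8. The *vector* of an edge is its endpoint minus its starting point.

**Lemma 5.** *Let $c_0,c_1,\dots\in\{1,2,3\}$ take each value infinitely often. There are a separable Hilbert space $X$, a point $a\in X$ with $\|a\|\ge1$, and polygonal paths $\Pi_1,\Pi_2,\dots$ in a ball $\{\|x\|\le D\}$ with the following properties. The path $\Pi_n$ has vertices*
$$w^n_{-1}=0,\quad w^n_0=a,\quad w^n_1,\ \dots,\ w^n_{m_n}.$$
*If the edge $[w^n_{j-1},w^n_j]$ is given color $c_j$, and edges are ordered lexicographically by $(n,j)$, then:*

(a) *the last vertex of $\Pi_n$ is orthogonal to all later paths;*

(b) *there are $\varepsilon^n_j\ge0$ with $\sum_{n,j}\varepsilon^n_j\le1/4$ such that*
$$\langle w^n_j-w^n_{j-1},y\rangle\ge-\varepsilon^n_j\tag{7}$$
*for every $y$ on this edge or on a later edge of the same color.*

*Proof.* Give a vertex in position $j\ge0$ a label $\ell_j\in\{1,2,3\}\setminus\{c_j,c_{j+1}\}$. The origin has no label and is never moved. An edge of color $i$ and vector $d$ *accepts* a labeled vertex $y$ if $y$ has label $i$ or $\langle d,y\rangle>0$. No endpoint of an edge of color $i$ has label $i$. It therefore suffices to check (7) at labeled vertices whose label differs from $c_j$.

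*Step 1. We describe how to attach a path.*

Let $\mathcal V$ be a finite set of labeled vertices, let $p\in\mathcal V$ be in position $j$, and let $\delta>0$. Suppose that $\Delta=p'-p$ satisfies $\langle\Delta,p\rangle>0$.

Add to the space a new orthogonal plane with unit vectors $\xi_1,\xi_2,\xi_3$ of sum zero. Move each $y\in\mathcal V\setminus\{p\}$ of label $\ell$ to $y-\delta\xi_\ell$. Choose $\kappa$ so large that, for all these $y$ and all $i\ne\ell$,
$$\langle\Delta+\kappa\xi_i,\,y-\delta\xi_\ell\rangle=\langle\Delta,y\rangle+\kappa\delta/2>0.\tag{8}$$

Cut off $k$ consecutive substrings from $c_{j+1},c_{j+2},\dots$, each containing all three colors. Starting at $p$, draw one edge for each entry. If color $i$ occurs $r$ times in a substring, give each of those $r$ edges the vector $(\Delta+\kappa\xi_i)/(3rk)$.

Each substring advances the path by $\Delta/k$. The path therefore ends at $p'$ and stays within $\kappa/k$ of $[p,p']$. On that segment, $\langle\Delta+\kappa\xi_i,\cdot\rangle\ge\langle\Delta,p\rangle>0$. For large $k$ we conclude that:

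- all new vertices are within $\delta$ of $[p,p']$;
- every new edge accepts all new vertices and all of $\mathcal V$;
- modulo the new plane, the new edge vectors are $\theta\Delta$, with positive coefficients $\theta$ of sum one.

Each of Steps 2 and 3 makes a sequence of attachments. An attachment changes $\langle d,y\rangle$ only if it changes both $d$ and $y$, so it affects finitely many inner products. In the $t$th attachment we take $\delta\le2^{-t}$ so small that each inner product already recorded as positive loses at most the fraction $2^{-t}$ of its value. Every vertex then has a limiting position, and the recorded inequalities remain strict in the limit.

*Step 2. We construct an infinite main path.*

Let $\psi_t\in L^2(\mathbf R)$ be translates of a Gaussian with $\langle\psi_s,\psi_t\rangle=e^{-(s-t)^2}$. Put $p_{-1}=0$ and, for $k\ge0$,
$$t_k=\sum_{i=1}^k\frac1i,\qquad p_k=\exp\Big(2\sum_{i=1}^k\frac1{i^2}\Big)\psi_{t_k}.$$
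This sequence is bounded and weakly null, and
$$\langle p_i-p_{i-1},p_l\rangle>0\quad\text{for }i\ge0,\ l\ge\max\{i-1,0\}.\tag{9}$$
For $l\ge i$ this is immediate. For $l=i-1$ it reduces to $e^{2/i^2}e^{-1/i^2}>1$.

Begin with the edge $[0,p_0]$. Successively attach paths from $p_k$ to $p_{k+1}$, taking for $\mathcal V$ all labeled vertices constructed so far. The $L^2$ component of each old edge vector is a positive multiple of some $p_i-p_{i-1}$ with $i\le k$. By (9), its inner product with every point of $[p_k,p_{k+1}]$ is positive. For small $\delta$, the old edges therefore accept the new vertices. We also record that every edge up to the new endpoint, whatever its color, has positive inner product with that endpoint. Call these endpoints *nodes*.

In the limit we obtain a bounded path $0,w_0,w_1,\dots$ in which every edge accepts every labeled vertex. Its vertices approach the segments $[p_k,p_{k+1}]$, so $w_j\rightharpoonup0$. Also $\|w_0\|\ge1$. Below, $w_j$ denotes the position reached at the end of this step.

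*Step 3. We add exits to the main path.*

Put $D=5\sup_j\|w_j\|+2$ and $\sigma_n=2^{-n}/40$. Choose $j_1<J_1<j_2<J_2<\cdots$ such that $w_{j_n}$ is a node and
$$|\langle w_{j_n},w_j\rangle|\le\sigma_n\quad(j>J_n).\tag{10}$$

We construct the exits in order. When exit $n$ is constructed, the vertex $p=w_{j_n}$ has not yet been moved. Take $g_n$ in a new orthogonal direction, with $\|g_n\|=\|p\|$, and make two attachments
$$p\ \longrightarrow\ 2p+2g_n\ \longrightarrow\ 5g_n.$$
They are permitted because $\langle p+2g_n,p\rangle>0$ and $\langle3g_n-2p,2p+2g_n\rangle>0$. For the first, $\mathcal V$ consists of the main vertices in positions $0,\dots,J_n$. For the second, add the vertices just created. In both, require also
$$\delta\le\frac{\sigma_n}{4D(j_n+1)}.$$
The functional $\langle p+2g_n,\cdot\rangle$ is positive on the second segment. Hence, for small $\delta$, every edge of this exit accepts all vertices of the exit and all main vertices up to position $J_n$.

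Let $Y_n$ be the span of $g_n$ and the two new planes. Each new vertex of exit $n$ lies in $tw_{j_n}+Y_n$ for some $t\in[0,2]$. After all exits are constructed, let $\Pi_n$ follow the main path to position $j_n$ and then follow exit $n$. Let $a$ be the final position of $w_0$. The norm bounds and (a) hold by construction.

*Step 4. We verify (b).*

A main edge of $\Pi_n$ accepts all main vertices. For $k\ge n$, its vector has positive inner product with the node $w_{j_k}$, and its $Y_k$ component has norm at most $\sigma_k/(D(j_k+1))$. Its inner product with a new vertex of exit $k$ is thus at least $-\sigma_n/(j_n+1)$. The $j_n+1$ main edges require a total allowance of at most $\sigma_n$.

For an edge of exit $n$, it remains to consider the main vertices beyond $J_n$ and the vertices of later exits. Such a vertex $y$ is orthogonal to $Y_n$, and $|\langle w_{j_n},y\rangle|\le2\sigma_n$ by (10). An exit edge with coefficient $\theta$ therefore needs an allowance of at most $4\theta\sigma_n$. These allowances sum to $8\sigma_n$.

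The first exit edge is also changed by later shifts of its starting point. Their total length is at most $\sigma_n/D$, which costs a further $\sigma_n$. The total over all paths is at most $\sum_n10\sigma_n=1/4$. □

## 3. Main Results

We use the following conditions on Algorithm 2.

(C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

(C2) $\vartheta:=\sup_{j\ge0}\limsup_{n\to\infty}\alpha_{n+j}/\alpha_n<\infty$.

(C3) For some integer $\Lambda$, every $s_n$ is $\Lambda$-admissible, and any $\Lambda$ consecutive strings together contain all of $0,\dots,M$.

Condition (C2) holds if $\alpha_n$ is nonincreasing or if $\alpha_{n+1}/\alpha_n\to1$. Put
$$\gamma_n=\frac{(1-\beta_n)\rho_n}{\mu\alpha_n}.$$

**Theorem 6.** *In Problem 1, let $\{x_n\}$ be generated by Algorithm 2 under (C1)–(C3). Suppose that $\{\gamma_n\}$ is bounded and that a point $q$ belongs to $\mathrm{VI}(\Omega,A_2+\gamma A_1)$ for every cluster value $\gamma$ of $\{\gamma_n\}$. Then $x_n\to q$ strongly.*

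*Proof.* Place the origin at $q$. Put $e_n=\|x_n\|^2$, and let $\bar y_n=Q_{M+1}v_n$ be the value that $y_n$ would have with $\rho_n=0$. By Lemma 4(a), the norm does not increase at any step from $x_n$ to $\bar y_n$.

*Step 1. We show that the iterates are bounded.*

For every $p\in\Omega$, convexity of the squared norm gives
$$\|y_n-p\|^2\le\|x_n-p\|^2-2(1-\beta_n)\rho_n\langle A_1v_n,v_n-p\rangle+\rho_n^2\|A_1v_n\|^2.\tag{11}$$
Strong monotonicity gives
$$e_{n+1}\le(1-2\mu\tau\alpha_n)\|y_n\|^2-2\mu\alpha_n\langle A_2q,y_n\rangle+\mu^2\alpha_n^2\|A_2y_n\|^2.$$
Combine these inequalities, using $p=q$, the monotonicity of $A_1$, the Lipschitz conditions, and $\rho_n=O(\alpha_n)$. For large $n$ we obtain
$$e_{n+1}\le(1-2\mu\tau\alpha_n)e_n+2\mu\alpha_nb_n+O(\alpha_n^2)(1+e_n),\tag{12}$$
where
$$b_n=-\gamma_n\langle A_1q,v_n\rangle-\langle A_2q,y_n\rangle.$$
Since $b_n=O(1+\sqrt{e_n})$, it follows that $e_{n+1}\le(1-\mu\tau\alpha_n)e_n+O(\alpha_n)$. Thus $\{e_n\}$ is bounded, and
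$$\|y_n-\bar y_n\|+\|x_{n+1}-\bar y_n\|=O(\alpha_n),\qquad e_{n+1}\le e_n+O(\alpha_n).\tag{13}$$

*Step 2. Assuming that the conclusion fails, we find stretches of almost constant norm.*

Let $0<\bar e<\limsup e_n$, and put
$$E_n=e_n+\mu\tau\bar e\sum_{i<n}\alpha_i.$$
Then $E_n\to\infty$. We select indices in the spirit of Maingé [15]. For each $m$ with $e_m\ge\bar e$, take a maximizer $n$ of $E_n$ on $\{1,\dots,m\}$. It satisfies $e_n\ge e_m$. Passing to a subsequence, we obtain $n_k\to\infty$ with
$$e_{n_k}\to e_*\ge\bar e,\qquad E_{n_k}\ge E_m\quad(m\le n_k).\tag{14}$$

For each fixed $j$, (14) gives $e_{n_k-j}\le e_{n_k}+o(1)$, and (13) gives the reverse inequality. Hence $e_{n_k-j}\to e_*$. By (13) again, for fixed $j\ge1$ the squared norms of all points computed from $x_{n_k-j}$ to $\bar y_{n_k-j}$ tend uniformly to $e_*$.

*Step 3. We show that the weak limits of these stretches approach feasibility.*

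Cut $s_n$ into $\Lambda$ pieces as in Definition 3, allowing empty pieces. Append the step $v_n\mapsto\bar y_n$ as one more piece. Denote the cut points by
$$z_n^0=x_n,\quad z_n^1,\ \dots,\quad z_n^\Lambda=v_n,\quad z_n^{\Lambda+1}=\bar y_n.$$
By a diagonal argument, we may assume for all $j\ge1$ and all $l$ that
$$z^l_{n_k-j}\rightharpoonup w_j^l,\qquad\gamma_{n_k-j}\to\gamma^j.$$
We may also assume that, for each $j$, the first $\Lambda$ entries of each piece (the whole piece, if it is shorter) are eventually independent of $k$.

Fix $j$ and a piece $l$. Apply Lemma 4(b), with $p=q$, successively to these initial entries. By Step 2, each of these steps has vanishing length, and $w:=w_j^{l-1}$ belongs to each corresponding set $F_i$. By admissibility, $w\in F_i$ for *every* letter $i$ of the piece. Lemma 4(a) now gives, whatever the length of the piece,
$$\|z^l_{n_k-j}-w\|^2\le\|z^{l-1}_{n_k-j}-w\|^2.$$
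Both cut points have squared norm tending to $e_*$, so $\langle w_j^l-w,w\rangle\ge0$. (Inequalities of this kind between weak limits appear in [11].) Therefore
$$\|w_j^l-w_j^{l-1}\|^2\le\|w_j^l\|^2-\|w_j^{l-1}\|^2.\tag{15}$$

By (13), $w_{j+1}^{\Lambda+1}=w_j^0$. Hence (15) telescopes over pieces and iterations:
$$\sum_{j\ge1}\sum_{l=1}^{\Lambda+1}\|w_j^l-w_j^{l-1}\|^2\le e_*.$$
In particular, the diameter of $\{w_i^l:j\le i<j+\Lambda,\ 0\le l\le\Lambda+1\}$ tends to zero as $j\to\infty$. By (C3), this set meets each of $F_0,\dots,F_{M+1}$. Every weak cluster point of $\{w_j^0\}$ therefore lies in $\Omega$.

Put
$$b^j:=\lim_kb_{n_k-j}=-\gamma^j\langle A_1q,w_j^\Lambda\rangle-\langle A_2q,w_j^{\Lambda+1}\rangle.$$
Cluster values of $\{\gamma^j\}$ are cluster values of $\{\gamma_n\}$. The hypothesis on $q$ thus yields
$$\limsup_{j\to\infty}b^j\le0.\tag{16}$$

*Step 4. We derive a contradiction.*

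By (12), $E_{n+1}-E_n\le\mu\alpha_nh_n$ for large $n$, where
$$h_n=\tau\bar e-2\tau e_n+2b_n+O(\alpha_n).$$
Let $\bar h>0$ be an upper bound of $\{h_n\}$. By (16), there is $J_0\geq1$ such that $\lim_kh_{n_k-j}<-\tau\bar e/2$ for all $j>J_0$. For any $J>J_0$, (14) gives
$$0\le\sum_{j=1}^J\frac{\alpha_{n_k-j}}{\alpha_{n_k-J_0}}\,h_{n_k-j}.$$
By (C2), the ratios have upper limit at most $\vartheta$ for $j\le J_0$, and lower limit at least $1/\vartheta$ for $j>J_0$. Consequently
$$0\le J_0\vartheta\bar h-(J-J_0)\frac{\tau\bar e}{2\vartheta},$$
which is false for large $J$. □

**Theorem 7.** *In Problem 1, let $\{x_n\}$ be generated by Algorithm 2 under (C1)–(C3).*

(i) *If $\rho_n/\alpha_n\to0$, then $x_n\to u^*$.*

(ii) *If, in addition, $\rho_n>0$ and $\|x_n-y_n\|=o(\rho_n)$, then $u^*$ solves THVI (2), and $A_2u^*=0$.*

(iii) *Suppose that THVI (2) has a solution $x^*$ belonging to $\mathrm{VI}(\Omega,A_2+\gamma^*A_1)$ for some $\gamma^*\ge0$. If $\{\gamma_n\}$ is bounded and $\liminf\gamma_n\ge\gamma^*$, then $x_n\to x^*$.*

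*Proof.* Part (i) is Theorem 6 with $q=u^*$.

In (ii), we also have $v_n,y_n\to u^*$. Divide (11) by $\rho_n$ and pass to the limit. This gives $\langle A_1u^*,u^*-p\rangle\le0$ for all $p\in\Omega$. Thus $u^*\in\mathrm{VI}(\Omega,A_1)\subset\Omega$, and $u^*$ solves (2). Moreover,
$$x_{n+1}-x_n=-\mu\alpha_n(A_2u^*+o(1)).$$
Since $\{x_n\}$ converges and $\sum\alpha_n=\infty$, we get $A_2u^*=0$.

In (iii), $x^*\in\mathrm{VI}(\Omega,A_1)$. Adding variational inequalities shows that $x^*\in\mathrm{VI}(\Omega,A_2+\gamma A_1)$ for every $\gamma\ge\gamma^*$. Theorem 6 applies. □

We now determine when every step of an order may be replaced by a loop.

**Theorem 8.** *Fix $\mu>0$ and step sizes satisfying (C1), (C2), and $\rho_n/\alpha_n\to0$. Let $\mathcal P$ be a nonempty set of strings over $\{0,\dots,M\}$, each containing all these letters. The following are equivalent.*

(a) *$\sup_{s\in\mathcal P}\chi(s)<\infty$.*

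(b) *For every instance of Problem 1, every run of Algorithm 2 whose strings are stretchings of members of $\mathcal P$ converges strongly to $u^*$.*

*If (a) fails, some such run in a separable Hilbert space converges weakly to a point outside $\Omega$.*

*Proof.* Suppose that $\chi\le m$ on $\mathcal P$. Cut $s\in\mathcal P$ from the left into maximal blocks with at most two different letters. Two consecutive blocks together contain at least three letters, so there are at most $2m+1$ blocks. Stretching preserves the letters of each block. A block that begins with $i^kj$, where $j\neq i$, splits into the pieces $i^{k-1}$ and $ij\cdots$. Every stretching is therefore $(4m+2)$-admissible, and Theorem 7(i) gives (b).

Now suppose that (a) fails.

*Step 1. We extract a sequence of three colors.*

There are three letters such that members of $\mathcal P$ contain arbitrarily many disjoint substrings with all three of them. Rename these letters $1,2,3$. All other letters will act as the identity, so we delete them.

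Reduce each string by the following rule for as long as possible. If a nonempty substring lies between entries $i$ and $j$ and uses only the letters $i,j$, delete it. The case $i=j$ is allowed.

By induction, the original string is recovered by inserting, between consecutive entries of the reduced string, letters equal to one of those two entries. A substring with three different letters must contain a retained entry, so the reduced lengths are unbounded. Moreover, any four consecutive entries of a reduced string contain all three letters. Otherwise they would contain $iij$, $jii$, $iii$, or $ijij$, each of which is reducible.

By the pigeonhole principle and König's lemma, there are a letter $c_0$ and a sequence $c_1,c_2,\dots$ with the following property: every $(c_1,\dots,c_m)$ is a proper initial segment of a reduced string ending in $c_0$. Each color occurs infinitely often. Apply Lemma 5. For iteration $n$, choose a member of $\mathcal P$ whose reduced string begins properly with $(c_1,\dots,c_{m_n})$ and ends in $c_0$.

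*Step 2. We construct a reference trajectory.*

Let $H=X\oplus\ell^2$, and put
$$b=2(D^2+2),\qquad A_2x=\frac{x-ba}{2b\mu},\qquad\nu_n=\frac{\alpha_n}{2b},\qquad t_n=\frac{1-b\nu_n}{1-\nu_n}\in[\tfrac12,1].$$
The descent step is the map $y\mapsto(1-\nu_n)y+\nu_nba$.

A *move* is a colored pair of points $z\to z'$. Associate with it the set
$$G=\{y:\langle z'-z,y-z'\rangle\ge0\},$$
so that $z'=P_Gz$. This is a half-space, unless the move is trivial ($z'=z$), in which case $G=H$. We construct a bounded sequence of moves with the following property.

($\ast$) *The set $G$ of each move contains $0$ and both endpoints of every later move of the same color.*

Two operations are used. The first is a rotation with small loss of norm, as in [12].

*Turn.* Start at $w+g$, where $w\in X$ and $0\ne g\perp w$. Let $e$ be an unused basis vector of $\ell^2$, let $\hat g=g/\|g\|$, and let $\omega=\pi/(2k)$ with $k\ge2$. Move through the points
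$$w+\|g\|(\cos\omega)^i\big(\cos(i\omega)\hat g+\sin(i\omega)e\big),\quad i=0,\dots,k.$$
The half-space of the $i$th move is $\{y:\cos(i\omega)\langle y,e\rangle\ge\sin(i\omega)\langle y,\hat g\rangle\}$. It contains the remaining points of the turn and every $y\perp g$ with $\langle y,e\rangle\ge0$. The loss of squared norm tends to zero as $k\to\infty$.

*Advance.* Start at $w+he$, where $e$ is the current basis vector and $h\ge1$. To traverse an edge of $\Pi_n$, divide it into $k$ equal parts with vector $d$, and put $\varepsilon=\varepsilon^n_j/k$. By (7), the number $r=\langle d,w+d\rangle+\varepsilon$ is nonnegative. It is $O(1/k)$, so for large $k$ the equation
$$(h-h')h'=r$$
has a root $h'\in[h/2,h]$. Move to $w+d+h'e$, and then turn $h'e$ to a new basis vector.

The half-space of the advancing move is
$$\{y:\langle d,y-w-d\rangle+(h-h')(h'-\langle y,e\rangle)\ge0\}.\tag{17}$$
It contains the points of the ensuing turn. For $y\perp e$, its defining inequality becomes $\langle d,y\rangle\ge-\varepsilon$. The move lowers the squared norm by
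$$2\varepsilon+\|d\|^2+(h-h')^2=2\varepsilon+O(k^{-2}).$$
The whole edge, including its turns, can therefore be traversed with a loss arbitrarily close to $2\varepsilon^n_j$.

Start with $\bar x_1=a+he$ and $\|\bar x_1\|^2=D^2+2$. Iteration $n$ proceeds as follows.

1. Traverse edges $1,\dots,m_n$ of $\Pi_n$ in their colors. For each letter inserted between $c_j$ and $c_{j+1}$, $j<m_n$, make a trivial move at the vertex in position $j$.
2. In color $c_{m_n}$, make a turn with $w=0$ and with $g$ equal to the entire current point. The $X$ component becomes zero.
3. Make a trivial move for each remaining letter except the last.
4. With the last letter $c_0$, traverse the part $[0,t_na]$ of the first edge of $\Pi_{n+1}$. This ends at a point $\bar y_n=t_na+he$.
5. Apply the descent step, obtaining $\bar x_{n+1}=a+(1-\nu_n)he$.

Choose the subdivisions so that all moves together lose at most $1$ in squared norm. This is possible because $2\sum\varepsilon^n_j\le1/2$. A descent step satisfies
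$$\|\bar x_{n+1}\|^2\ge(1-2\nu_n)\|\bar y_n\|^2+2\nu_nbt_n\|a\|^2\ge\min\{\|\bar y_n\|^2,D^2+2\}.$$
Inductively, the squared norm never falls below $D^2+1$. Hence $h\ge1$ whenever it is required. Moves do not increase the norm, and $\|\bar x_{n+1}\|\le\max\{\|\bar y_n\|,b\|a\|\}$. The trajectory thus lies in a ball of some radius $D'$ about the origin.

We check ($\ast$). All $\ell^2$ coordinates are nonnegative. The vector $g$ of a turn is orthogonal to every point after that turn; in item 2 this uses Lemma 5(a). This settles the moves within turns.

Next consider an advance of color $i$. Any point of color $i$ after its ensuing turn is orthogonal to its basis vector $e$. The $X$ component of such a point lies in the convex hull of $0$, the current edge, and the later edges of color $i$. Thus (7) and (17) give ($\ast$).

*Step 3. We realize the trajectory by three resolvents.*

Enumerate the moves as $z_j\to z_j'$, with colors $i_j$ and sets $G_j$. For positive weights $\omega_j\le2^{-j}$, to be chosen below, define
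$$\phi_i(x)=\frac12\sum_{j:\,i_j=i}\omega_j\operatorname{dist}(x,G_j)^2,\qquad J_i=(I+\nabla\phi_i)^{-1}.$$
These functions are convex and have Lipschitz gradients $\sum_{i_j=i}\omega_j(I-P_{G_j})$.

Fix $j$, put $i=i_j$, and let $u_l=z_j'+(1+\omega_j)^{-l}(z_j-z_j')$. By ($\ast$), $u_l$ lies in all earlier sets $G$ of color $i$. Also $P_{G_j}u_l=z_j'$, and every set $G$ contains $0$. Hence
$$\|u_l+\nabla\phi_i(u_l)-u_{l-1}\|\le D'\sum_{m>j}\omega_m.$$
Since $J_i$ is nonexpansive, for every $k\ge1$,
$$\|J_i^kz_j-z_j'\|\le kD'\sum_{m>j}\omega_m+2D'(1+\omega_j)^{-k}.\tag{18}$$
Take $\omega_1=1/2$. Given $\omega_j$, choose $k_j\geq1$ so that the last term is at most $2^{-j-3}$. Then choose $0<\omega_{j+1}\le\omega_j/2$ with $2k_jD'\omega_{j+1}\le2^{-j-3}$. The errors in (18), with $k=k_j$, sum to at most $1/4$.

Take $C=H$ and $S_i=I$, and let $f$, $A_1$, $A$, $\Theta$, and all $B_k$ be zero. For each of the three selected letters, use $R_k=\nabla\phi_i$ if it is an inclusion, and $\varphi=\phi_i$ if it is the equilibrium problem. Set the remaining $R_k$ or $\varphi$ to zero, and take all resolvent parameters equal to $1$. Then $y_n=v_n$, the selected letters act as $J_1,J_2,J_3$, and
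$$\Omega=\bigcap_jG_j\ni0.$$

Replace move $j$ by $k_j$ applications of $J_{i_j}$. The resulting strings are stretchings of members of $\mathcal P$. Start at $x_1=\bar x_1$. The resolvents are nonexpansive, so
$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\nu_n)(\|x_n-\bar x_n\|+\delta_n),\qquad\sum_n\delta_n\le\tfrac14.$$
Since $\sum\nu_n=\infty$, we have $x_n-\bar x_n\to0$. The vectors $\bar x_n-a$ are bounded and mutually orthogonal. Thus $x_n\rightharpoonup a$.

Finally, suppose that $a\in\Omega$. Then no move increases the distance to $a$. During items 1 and 2, however, $\langle z,a\rangle$ falls from $\|a\|^2\ge1$ to $0$, while $\|z\|^2$ falls by at most $1$. So $\|z-a\|^2$ increases, a contradiction. Hence $a\notin\Omega$. □

**Corollary 9.** *In a separable Hilbert space there are three firmly nonexpansive mappings with a common fixed point, and an orbit using each of them infinitely often, that does not converge weakly. The same holds for the projections onto four closed convex sets with a common point.*

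*Proof.* Carry out the preceding construction for the strings $(1,2,3)^k$, with $\nu_n=0$ and $t_n=1$. At the end of each move, the orbit of $J_1,J_2,J_3$ is within $1/4$ of the reference trajectory. Its component in the direction $a/\|a\|$ is therefore at least $3/4$ infinitely often and at most $1/4$ infinitely often.

For the second assertion, work in $H\times\mathbf R$ with
$$C_0=H\times\{0\},\qquad C_i=\{(x,t):t\ge\sqrt{2\phi_i(x)}\},\quad i=1,2,3.$$
The function $\sqrt{2\phi_i}$ is a weighted $\ell^2$ norm of nonnegative convex functions, so it is convex. The four sets are thus closed and convex, and they contain the origin. Projecting $(x,0)$ onto $C_i$ amounts to minimizing $\|y-x\|^2+2\phi_i(y)$ over $y$. Hence
$$P_{C_0}P_{C_i}(x,0)=(J_ix,0),$$
and the divergent orbit is a subsequence of an orbit of these projections. □

By the theorem of Dye and Reich [10], the number four cannot be lowered.

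**Remark 10.** For $K=\frac12\|\cdot\|^2$, the hypotheses of [1] imply (C1)–(C3). Indeed, their condition (iv) forces $\alpha_{n+1}/\alpha_n\to1$. Theorem 7(i)–(ii) therefore contains [1, Theorem 25] and parts (ii)–(iii) of [1, Theorem 24]. We do not assert the auxiliary estimate $\|x_{n+1}-x_n\|=o(\rho_n)$ under our weaker hypotheses.

Some restriction on the kernel is necessary. Take $H=C=\mathbf R$, $K(x)=x^2$, $\Theta=0$, $\varphi(x)=x^2/2$, $Ax=x-1$, and $r_n=1$, with all other constraints trivial. The resolvent of [1] is then $x\mapsto2x/3$, which is firmly nonexpansive. The iterates of [1] tend to $2/3$, although $\Omega=\{1/2\}$.

Theorem 7(ii) shows that the a posteriori hypothesis of [1] can hold only when $x^*$ is a zero of $A_2$. This is contained in the case $\gamma^*=0$ of Theorem 7(iii), whose hypothesis is the exact regularization condition familiar from convex programming [16]. For instance, if $Z=\mathrm{VI}(\Omega,A_1)$ and, for some $\sigma>0$,
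$$\langle A_1x^*,y-x^*\rangle\ge\sigma\operatorname{dist}(y,Z),\quad\forall y\in\Omega,$$
then $\gamma^*=\|A_2x^*\|/\sigma$ is suitable. We make no claim about THVI (2) when no such multiplier exists.

**Remark 11.** Condition (C2) cannot be omitted, even if the order of [1] is kept and only inner loops are added. Take $M=2$ and apply the construction of Theorem 8 to $\mathcal P=\{(0,1,2)^k:k\ge1\}$. Each resulting string is a concatenation of strings $0^{k_0}1^{k_1}2^{k_2}$. Treat these as separate iterations, inserting positive step sizes so small that the added descent steps displace the reference points by at most $1/4$ in total.

Conditions (C1) and (C3) hold for the new run. By nonexpansivity, a subsequence of its iterates stays within $1/2$ of the points $\bar x_n$. These points are at mutual distance at least $\sqrt2$, so the run does not converge strongly.

The results of [5, 6] give convergence under (C1) alone. Their operator hypotheses therefore fail in general for such loops, which Theorem 6 covers.
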